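\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{clm}[thm]{Claim}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\llr}{\mathrm{LLR}}
\newcommand{\SIM}{\mathsf{SIM}}
\newcommand{\POST}{\mathsf{POST}}
\newcommand{\re}{\operatorname{Re}}

\title{The Message Complexity of Pure Privacy from a Shuffler}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under approximate differential privacy, a constant number of shuffled messages per user is enough to estimate a sum with optimal error. We prove that this is impossible under pure differential privacy. Any $\eps$-private shuffle protocol that estimates a sum of $n$ bits to within $\sqrt n/20$ needs $\Omega(\log(1/\eps)/\log\log(1/\eps))$ messages per user, \emph{however long the messages are}. For $n\gg1/\eps^2$, we show that $O(\log(1/\eps))$ messages suffice. Earlier lower bounds did not rule out optimal error from two messages of logarithmic length.

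We also answer a question of Cheu and Yan, who used $\tilde O(mn)$ messages per user to turn a shuffler into an aggregator modulo $m$ with likelihood-ratio security. With security against all coalitions, $\Theta(\log(mn))$ messages are necessary and sufficient.
\end{abstract}

\section{Introduction}

Suppose that $n$ users each hold a bit and an analyzer wants their sum under $\eps$-differential privacy. A trusted analyzer can achieve error $O(1/\eps)$ \cite{DMNS06}. If users must protect themselves locally, the error is $\Omega(\sqrt n)$ \cite{BNO08,CSS12}. The shuffle model \cite{BEM17,CSU19} closes this gap with an intermediary that randomly permutes all messages. Each message has to be anonymized separately, so the number of messages per user is a basic measure of cost.

For approximate differential privacy with $\delta=1/\mathrm{poly}(n)$, this cost is constant: $O(1)$ messages give error $O(1/\eps)$ for all $\eps\le1$ \cite{BBGN20,GMPV20}. These protocols use the shuffler to compute a modular sum with statistical security, following Ishai, Kushilevitz, Ostrovsky, and Sahai \cite{IKOS06}.

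Cheu and Yan \cite{CY21} obtained the same error under pure differential privacy. They replaced statistical security with a pointwise bound on likelihood ratios, and called the resulting primitive a \emph{relaxed aggregator}. Their construction sends polynomially many messages, and they asked for a more efficient one. They also showed that perfect security is impossible, which suggests that some cost is inherent. But no known lower bound for pure private sums applies once users send two messages of $\Theta(\log n)$ bits. We therefore ask:

\begin{quote}
How many messages does pure privacy need from a shuffler? Can a constant number of long messages suffice?
\end{quote}

\paragraph{Our Contributions.}
A constant number cannot suffice. Suppose an $\eps$-private protocol uses $k$ messages per user. On uniformly random bits, we prove that its mean squared error is at least
\[
\frac n4\left(1-O\!\left(\frac{k\log\log(1/\eps)}{\log(1/\eps)}\right)\right).
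\]
Ignoring the messages and reporting $n/2$ achieves $n/4$. So if $k=o(\log(1/\eps)/\log\log(1/\eps))$, the messages are of essentially no help. The bound allows any message length, any analyzer, and a different randomizer for each user. It does not assume privacy against corrupt users. For example, at $\eps=n^{-1/4}$, approximate privacy achieves error $O(n^{1/4})$ with $O(1)$ messages, while pure privacy needs $\Omega(\log n/\log\log n)$ messages even for error $\sqrt n/20$.

We then determine the cost of a relaxed aggregator. We give one for modulus $m$, security $\eps$, and failure probability $q$ that uses $O(\log(mn/\eps q))$ messages. Like the construction in \cite{CY21}, it is secure against every coalition. Among such aggregators, it is optimal up to a constant factor whenever $1/\mathrm{poly}(n)\le\eps,q\le1/10$. Even with no coalitions, $\Omega(\log n/\log\log n)$ messages are necessary. The construction also shows that our message bound for sums is tight up to its $\log\log(1/\eps)$ factor.

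\subsection{Prior Work}

Table \ref{tab:results} compares our bounds with earlier ones.

\begin{table}[h]
\centering\small
\begin{tabular}{cccc}
Problem & Source & Messages per User & Guarantee\\ \hline
 & \cite{BBGN20,GMPV20} & $O(1)$ & Approximate\\
Binary sums & \cite{GKM24} & $O(\log(n)/\eps)$, expected & Pure\\
with error $O(1/\eps)$ & Thm.~\ref{thm:sum-upper} & $O(\log n)$ & Pure\\
 & \cite{BC20} & at least $2$ & Pure\\
 & Thm.~\ref{thm:sum-lower} & $\Omega(\log(1/\eps)/\log\log(1/\eps))$ & Pure\\ \hline
 & \cite{BBGN20,GMPV20} & $\Theta(1+\log m/\log n)$ & Statistical\\
Aggregation & \cite{CY21} & $\tilde O(mn)$ & LLR, fully robust\\
modulo $m$ & Thms.~\ref{thm:agg-upper}, \ref{thm:agg-lower} & $\Theta(\log(mn))$ & LLR, fully robust\\
 & Thm.~\ref{thm:agg-lower} & $\Omega(\log n/\log\log n)$ & LLR\\
 & \cite{CY21} & impossible & Perfect\\ \hline
\end{tabular}
\caption{For sums, $n\gg1/\eps^2$ and $\delta=1/\mathrm{poly}(n)$. For aggregation, the security and failure parameters are small constants. All lower bounds shown allow messages of any length.}
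\label{tab:results}
\end{table}

Balcer and Cheu \cite{BC20} prove that a pure single-message protocol is no stronger than a local one. The closest multi-message lower bound is due to Ghazi, Golowich, Kumar, Manurangsi, Pagh, and Velingker \cite{GGK20}. They show that error $n^{1/2-\Omega(1)}$ from $k$ messages of $\ell$ bits requires $k^2\ell=\Omega_\eps(\log n)$. This gives $\Omega_\eps(\sqrt{\log n})$ bits in total, but no restriction on $k$ when $\ell$ is logarithmic. Their proof compares moment generating functions, as does the impossibility proof in \cite{CY21}. Ours starts from the same idea; Section \ref{sec:intuition} explains why it must change for long messages.

Ghazi, Manurangsi, Pagh, and Velingker \cite{GMPV20} give lower bounds for statistically secure aggregation that hold for any message length. These are constant when the modulus and the inverse statistical distance are polynomial in $n$. Ghazi, Kumar, and Manurangsi \cite{GKM24} achieve error $O(1/\eps)$ under pure privacy with an expected $O(\log(n)/\eps)$ messages for bits and $O(\log^3(n)/\eps)$ for real values. Their worst-case count is unbounded.

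Our aggregator combines the additive shares and hybrid argument of \cite{IKOS06} with a rare, input-independent ``flood'' of the kind used in \cite{GGK20,CY21}. The choice of flood and its analysis are new. Our lower bound borrows two techniques from outside privacy. One is matrix scaling, as used by Linial, Samorodnitsky, and Wigderson \cite{LSW00} to estimate permanents. The other is the cluster expansion \cite{Pen67,GK71}, which we combine with Taylor truncation in the spirit of Barvinok \cite{Bar16}.

\section{Preliminaries}

The \emph{log-likelihood-ratio distance} $\llr(\mathbf D,\mathbf D')$ is the least $\eps$ such that $\mathbf D$ and $\mathbf D'$ give every outcome the same probability up to a factor of $e^{\eps}$. It obeys the triangle inequality and does not increase under post-processing.

For a sequence $v$ and a set $I$ of positions, $v_I$ is the subsequence on $I$. For a vector of numbers $z$, we write $z^I:=\prod_{j\in I}z_j$. The imaginary unit is $\ii$.

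\subsection{The Shuffle Model}

In a \emph{$k$-message protocol}, each user $i\in[n]$ independently applies a randomizer $R_i$ to their input $x_i$. The result is at most $k$ messages from a finite alphabet $\cY$ of arbitrary size. The analyzer receives the \emph{transcript} $M$, which consists of all messages in uniformly random order. The protocol is \emph{$\eps$-private} if changing one input moves the distribution of $M$ by at most $\eps$ in LLR distance.

Padding with a blank symbol and permuting each user's messages do not change what $M$ reveals. So we assume that every user sends exactly $k$ messages, in random order.

\subsection{Relaxed Aggregators}

\begin{defn}[after \cite{CY21}]
A protocol with inputs in $\Z_m$, $m\ge2$, is an \emph{$(\eps,q)$-relaxed aggregator} if there are algorithms $\POST$ and $\SIM$ such that, on every input,
\[
\Pr\Big[\POST(M)\ne\sum_i x_i\Big]\le q
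\qquad\text{and}\qquad
\llr\Big(M,\ \SIM\Big(\sum_i x_i\Big)\Big)\le\eps .
\]
It is \emph{$h$-robust} if the second condition also holds for every set of at least $h$ users, applied to their shuffled messages and their sum, with a simulator that may depend on the set. It is \emph{fully robust} if it is $2$-robust.
\end{defn}

Robustness captures coalitions, since corrupt users can delete their own messages from the transcript.

\section{A Relaxed Aggregator with Logarithmically Many Messages}
\label{sec:upper}

\subsection{Setup and Intuition}

In the protocol of \cite{IKOS06}, a user sends $k$ uniform elements of $\Z_m$ conditioned on adding up to their input. This is not LLR-secure, because an all-zero transcript reveals every input. For two users, the transcripts that leak are those on which some character of $\Z_m$ is strongly biased. We make these transcripts far more likely to come from users who ignore their inputs.

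Let $\cF$ be the list consisting of the constant function $1$ and the functions
\[
\phi(y)=1+\tfrac18\re\big(\omega\chi(y)\big),
\]
one for each nontrivial character $\chi$ of $\Z_m$ and each eighth root of unity $\omega$. The list has at most $8m$ entries. Each is a density relative to the uniform distribution. Our randomizer has a parameter $p$.

\begin{quote}
$R(x)$: With probability $1-p$, send $k$ uniform elements of $\Z_m$ conditioned on having sum $x$. Otherwise \emph{flood}: pick a uniform $\phi\in\cF$ and send $k$ independent samples with density $\phi$.
\end{quote}

\subsection{Rigorous Analysis}

\begin{thm}
\label{thm:agg-upper}
Fix $m,n\ge2$ and $\eps,q\in(0,1)$. For $p=q/n$ and some odd $k=O(\log(mn/\eps q))$, the randomizer $R$ gives a fully robust $(\eps,q)$-relaxed aggregator.
\end{thm}

\begin{proof}
Except with probability $q$, nobody floods and the messages add up to $\sum_i x_i$.

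For security, first consider two users and fix a transcript $v\in\Z_m^{2k}$. For functions $g,h$ on $\Z_m$, define
\[
\langle g,h\rangle:=\E_I\Big[\prod_{j\in I}g(v_j)\prod_{j\notin I}h(v_j)\Big],
\qquad
W:=\max_{\phi\in\cF}\prod_{j=1}^{2k}\phi(v_j)\ge1,
\]
where $I$ is a uniform $k$-subset of $[2k]$. Appendix \ref{apdx:upper} proves the following.

\begin{clm}
\label{clm:cross}
Let $\chi$ be a nontrivial character. If $g$ is in $\cF$ or is a character other than $\chi$, then $|\langle g,\chi\rangle|\le2\sqrt k\,e^{-k/50}\,W$.
\end{clm}

Relative to the uniform distribution on $\Z_m^k$, the density of $R(x)$ is
\[
\sum_{\phi\in\cF}c_\phi\,\phi^{\otimes k}+(1-p)\sum_{\chi\ne1}\overline{\chi(x)}\,\chi^{\otimes k},
\]
where the $c_\phi\ge0$ add up to $1$ and do not depend on $x$. Let $F_{x,y}(v)$ be the density of the transcript on inputs $x,y$, and expand it bilinearly. The terms $\langle\phi,\phi'\rangle$ do not depend on the inputs. The terms $\langle\chi,\chi\rangle$ depend only on $x+y$. Claim \ref{clm:cross} covers all other terms, and the moduli of their coefficients add up to at most $m^2$. So if $x+y=x'+y'$, then
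\[
|F_{x,y}(v)-F_{x',y'}(v)|\le4m^2\sqrt k\,e^{-k/50}\,W .
\]
Both densities are at least $(p/8m)^2W$, since both users may flood with the $\phi$ that attains $W$. The two transcripts are therefore within LLR distance $256m^4\sqrt k\,e^{-k/50}/p^2$. A suitable odd $k=O(\log(mn/\eps q))$ makes this at most $\eps/n$.

Now take any set of users whose inputs have sum $a$. The simulator shuffles the outputs of $R(a),R(0),\dots,R(0)$. We reach this input from the true one by moving each user's value to the first user in turn. There are fewer than $n$ moves, and each costs at most $\eps/n$.
\end{proof}

\section{A Limit on Shuffling with Few Messages}
\label{sec:lower}

This section proves the inequality behind our lower bounds.

\subsection{Setup and Intuition}
\label{sec:intuition}

A \emph{$k$-message ensemble} consists of independent pairs $(b_i,Y_i)\in\{\pm1\}\times\cY^k$ for $i\in[n]$. The law of each pair is invariant under permuting the entries of $Y_i$. We think of $b_i$ as a secret of user $i$ and of $Y_i$ as their messages. Let $M$ be the transcript.

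\begin{defn}
An ensemble is \emph{$\eta$-hiding} if $\frac1n\sum_i|\E[b_i\mid M]|\le\eta$ for every possible value of $M$.
\end{defn}

To measure utility, let the users arrive in a uniformly random order $i_1,\dots,i_n$. The \emph{state} $T_r$ consists of the set $\{i_1,\dots,i_r\}$ and the multiset of all their messages.

\begin{defn}
The \emph{signal} of an ensemble is
\[
\Gamma:=\max\ \frac1n\sum_{r=1}^n\big|\E[b_{i_r}\,G_r(T_r)\,H_r(T_{r-1})]\big|,
\]
where the maximum is over complex functions $G_r,H_r$ of modulus at most $1$.
\end{defn}

For example, suppose each state determines the product of the secrets that have arrived. Taking $G_r$ and $H_r$ to be these products gives $\Gamma=1$. Section \ref{sec:apps} shows that accurate protocols have $\Gamma=\Omega(1)$.

\begin{thm}
\label{thm:main}
There is an absolute constant $C$ such that, for $0<\eta\le1/16$, every $\eta$-hiding $k$-message ensemble satisfies
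\[
\Gamma\le C\cdot\frac{k\ln\ln(1/\eta)}{\ln(1/\eta)} .
\]
\end{thm}

\paragraph{Why generating functions are not enough.}
Pure privacy survives any reweighting of transcripts. Weighting each message $y$ by $z(y)>0$ shows that the generating function $\E\prod_{y\in Y_i}z(y)$ barely depends on $b_i$ \cite{GGK20}. Over a huge alphabet this says little. Suppose a user sends two long random strings with a common tag, and encodes $b_i$ as a fixed random function of the pair. With tiny probability, they instead send one string twice. If $z$ is spread out, the random function averages away. If $z$ is concentrated, the rare repeated string dominates. So the generating functions agree, although the analyzer can almost always read the secret.

\paragraph{Our approach.}
We replace the alphabet by a \emph{pool} of messages drawn from $L$ executions of the protocol, and we let each position of the pool be used only once. This gives multilinear analogues $\sigma_i$ of the generating functions. The proof has three steps.
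\begin{enumerate}
\item We weight the positions so that none is used too often.
\item We show that a large signal forces the $\sigma_i$ to be large at some sign vector.
\item We show that hiding forces the $\sigma_i$ to be small. Privacy only controls a user who competes for positions with $s\ge1$ copies of the population, so we extrapolate to $s=0$.
\end{enumerate}

\subsection{Rigorous Analysis}

Let $\mu_i(y):=\Pr[Y_i=y]$ and $f_i(y):=\E[b_i\mid Y_i=y]$, with $f_i=0$ off the support. Both are symmetric functions on $\cY^k$.

Fix an integer $L\ge1$ and put $N:=kLn$. The pool $v=(v_1,\dots,v_N)$ is obtained by shuffling together $L$ independent copies of the ensemble. Let $I_{i,c}$ be the set of positions occupied by user $i$ of copy $c$. For any partition of $[N]$ into such $k$-sets,
\begin{equation}
\label{eq:joint}
\Pr[v,(I_{i,c})]=\frac{(k!)^{Ln}}{N!}\prod_{i,c}\mu_i(v_{I_{i,c}}).
\end{equation}
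For a possible pool $v$ and positive weights $\zeta\in\mathbb R^N$, define a distribution on $k$-subsets of $[N]$ by
\[
w_i(I):=\frac{\mu_i(v_I)\,\zeta^I}{Z_i},\qquad Z_i:=\sum_{|I|=k}\mu_i(v_I)\,\zeta^I .
\]
The \emph{load} of position $j$ is $\sum_i\sum_{I\ni j}w_i(I)$.

Draw $L$ sets from each $w_i$, all independently, and let $\Pi$ be the probability that they partition $[N]$. Every partition picks up the same factor $\prod_j\zeta_j$. So by \eqref{eq:joint}, conditioning the draws on being a partition gives exactly the law of $(I_{i,c})$ given $v$. Moreover,
\begin{equation}
\label{eq:Pi}
\Pi=\frac{N!}{(k!)^{Ln}}\cdot\frac{\Pr[v]\prod_j\zeta_j}{\prod_iZ_i^L}.
\end{equation}

\subsubsection*{Step 1: Weighting the pool}

\begin{lem}
\label{lem:scale}
There are weights $\zeta=\zeta(v)$ such that every load is at most $2/L$ and $\E_v\ln(1/\Pi)\le N$.
\end{lem}

\begin{proof}
Start with $\hat\zeta_j:=1/\Pr[v_j\mid v_1,\dots,v_{j-1}]$. By the chain rule, $\Pr[v]\prod_j\hat\zeta_j=1$. For every symbol $y\in\cY$,
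\[
\E\big[\mathbf 1[v_j=y]\,\hat\zeta_j\ \big|\ v_1,\dots,v_{j-1}\big]\le1 .
\]
Apply this to the positions of a fixed set $I$, from last to first. We get $\E[\mathbf 1[v_I=y]\,\hat\zeta^I]\le1$ for each $y\in\cY^k$, and so $\E[\mu_i(v_I)\hat\zeta^I]\le\sum_y\mu_i(y)=1$. Hence $\E Z_i\le N^k/k!$. By \eqref{eq:Pi} and Jensen's inequality, the weights $\hat\zeta$ satisfy
\[
\E\ln(1/\Pi)\le\ln(N^N/N!)\le N .
\]

To control the loads, fix $v$ and write $\zeta_j=e^{\theta_j}$ and $\hat\zeta_j=e^{\hat\theta_j}$. The function $\Psi(\theta):=\ln(1/\Pi)$ is smooth and nonnegative. By \eqref{eq:Pi}, $\partial_j\Psi=L\cdot(\text{load of }j)-1$. Choose $\theta$ to minimize $\Psi(\theta)+\|\theta-\hat\theta\|_1$. Then $\Psi(\theta)\le\Psi(\hat\theta)$ and $|\partial_j\Psi(\theta)|\le1$ for all $j$, which gives both properties.
\end{proof}

We fix these weights from now on, and define
\[
\sigma_i(z):=\sum_{|I|=k}w_i(I)\,f_i(v_I)\,z^I,
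\qquad
\beta:=\max_v\ \max_{y\in\{\pm1\}^N}\ \frac1n\sum_i|\sigma_i(y)| .
\]

\subsubsection*{Step 2: A large signal makes $\beta$ large}

\begin{lem}
\label{lem:signal}
For all $L\ge1$ and $\Lambda>0$, we have $\displaystyle\Gamma\le e^\Lambda\beta+\frac{4k\ln(eL)}{\Lambda}$.
\end{lem}

\begin{proof}
We evaluate the signal on the first copy in the pool. Condition on $v$ until the end of the proof.

Let $V$ be the disjoint union of the users $[n]$ and the positions $[N]$. Represent the $r$-th arrival by $K_r:=\{i_r\}\cup I_{i_r,1}\subseteq V$, and put $S_r:=K_1\cup\dots\cup K_r$. For $K=\{i\}\cup I$, write $\nu(K):=w_i(I)/n$ and $f(K):=f_i(v_I)$. Then $\nu$ is a probability distribution. The set $S_r$ determines $T_r$, so we may treat $G_r,H_r$ as functions of subsets of $V$. We may also replace $b_{i_r}$ by its conditional expectation $f(K_r)$.

The probability of a sequence of disjoint sets $K_1,\dots,K_n$ is $\prod_r\nu(K_r)$ times a function of $S_n$. So $(S_r)$ is a Markov chain. Summing over prefixes and suffixes gives functions $\alpha,\alpha'\ge0$ such that, for disjoint $S$ and $K$,
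\[
\Pr[S_{r-1}=S,\ K_r=K]=\alpha(S)\,\nu(K)\,\alpha'(S\cup K).
\]
Let $p_r$ be the law of $S_r$. Put $\psi:=\ln(\alpha/\sqrt{p_{r-1}})$ on the support of $p_{r-1}$ and $\psi':=\ln(\alpha'/\sqrt{p_r})$ on the support of $p_r$. Set both to zero elsewhere. Then
\begin{equation}
\label{eq:factor}
\Pr[S_{r-1}=S,\ K_r=K]=\nu(K)\sqrt{p_{r-1}(S)\,p_r(S\triangle K)}\;e^{\psi(S)+\psi'(S\triangle K)} .
\end{equation}
This also holds when $S$ meets $K$. In that case both sides vanish, because $p_r$ is supported on sets of size $(k+1)r$. Define
\[
u_r:=\psi(S_{r-1})+\psi'(S_r).
\]

\noindent\underline{The main term}: Insert the factor $\min(1,e^{2(\Lambda-u_r)})$ into $\E[f(K_r)G_r(S_r)H_r(S_{r-1})]$. This changes the expectation by at most $\Pr[u_r>\Lambda]$. For a standard Cauchy variable $\xi$,
\[
e^{u}\min(1,e^{2(\Lambda-u)})=e^{\Lambda}e^{-|u-\Lambda|}=e^\Lambda\,\E_\xi\, e^{\ii\xi(u-\Lambda)} .
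\]
By \eqref{eq:factor}, the modified expectation therefore equals
\[
e^\Lambda\,\E_\xi\Big[e^{-\ii\xi\Lambda}\sum_{S,K}\nu(K)f(K)\,a_\xi(S)\,a'_\xi(S\triangle K)\Big],
\]
where $a_\xi:=\sqrt{p_{r-1}}\,H_r\,e^{\ii\xi\psi}$ and $a'_\xi:=\sqrt{p_r}\,G_r\,e^{\ii\xi\psi'}$. Both have $\ell_2$ norm at most $1$.

The inner sum is the bilinear form of convolution with $\nu f$ on the group of subsets of $V$ under $\triangle$. The eigenvalues of this symmetric operator are $\frac1n\sum_i\tau_i\sigma_i(y)$, for $\tau\in\{\pm1\}^n$ and $y\in\{\pm1\}^N$. So its norm is at most $\beta$, and
\begin{equation}
\label{eq:main-term}
\big|\E[f(K_r)G_r(S_r)H_r(S_{r-1})]\big|\le e^\Lambda\beta+\Pr[u_r>\Lambda].
\end{equation}

\noindent\underline{The tail term}: By \eqref{eq:factor} and Cauchy--Schwarz, $\E e^{-u_r}\le\sum_K\nu(K)=1$. So the negative part of $u_r$ has mean at most $1$, and Markov's inequality gives $\Pr[u_r>\Lambda]\le(1+\E u_r)/\Lambda$.

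Taking logarithms in \eqref{eq:factor},
\[
u_r=\ln\frac{\Pr[K_r\mid S_{r-1}]}{\nu(K_r)}+\frac12\ln p_{r-1}(S_{r-1})-\frac12\ln p_r(S_r).
\]
We sum over $r$. The first terms combine by the Markov property, and the others telescope:
\[
\sum_r\E u_r=\ln\frac{n^n}{n!}+D+\frac12\,\E\ln\frac1{p_n(S_n)} .
\]
Here $D$ is the Kullback--Leibler divergence of the law of $(I_{i,1})_i$ from $w_1\otimes\dots\otimes w_n$.

The joint law of all $L$ copies is a product measure conditioned on an event of probability $\Pi$, so its divergence from that product is $\ln(1/\Pi)$. Divergence from a product measure is at least the sum of the divergences of the marginals. The copies are exchangeable, so $D\le\frac1L\ln(1/\Pi)$. Finally, the entropy of $S_n$ is at most $\ln\binom N{kn}\le kn\ln(eL)$.

Now average over $v$ and apply Lemma \ref{lem:scale}:
\[
\frac1n\sum_r\Pr[u_r>\Lambda]\le\frac{2+k+\frac k2\ln(eL)}{\Lambda}\le\frac{4k\ln(eL)}\Lambda .
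\]
Averaging \eqref{eq:main-term} over $v$ and $r$ completes the proof.
\end{proof}

\subsubsection*{Step 3: Hiding makes $\beta$ small}

Fix a possible pool $v$. For $z\in(0,1]^N$, let $w_i^z$ be the distribution proportional to $w_i(I)z^I$. Its normalizing constant is at most $1$, so
\begin{equation}
\label{eq:normalize}
|\sigma_i(z)|\le\big|\E_{I\sim w_i^z}f_i(v_I)\big| .
\end{equation}
We need three claims. The first is the only place where hiding is used. It applies hiding to transcripts that may be extremely unlikely, which is why the proof does not extend to approximate privacy.

\begin{clm}
\label{clm:posterior}
Suppose the users in $B\subseteq[n]$ form an $\eta$-hiding ensemble. Draw independent $I_i\sim w_i^z$ for $i\in B$. Conditioned on these sets being disjoint and having any given union $U$,
\[
\frac1{|B|}\sum_{i\in B}|\E f_i(v_{I_i})|\le\eta .
\]
\end{clm}

\begin{proof}
The conditional law is proportional to $\prod_{i\in B}\mu_i(v_{I_i})$ over partitions of $U$, because the weights contribute the constant $\zeta^Uz^U$. As in \eqref{eq:joint}, this is the posterior law of the positions in an execution by $B$ whose transcript is $v_U$. So $\E f_i(v_{I_i})$ is the posterior mean of $b_i$ given that transcript.
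\end{proof}

\begin{clm}
\label{clm:box}
If $\frac1n\sum_i|\sigma_i(z)|\le\delta$ for all $z\in[1-a,1]^N$, then $\frac1n\sum_i|\sigma_i(y)|\le(2e/a)^k\delta$ for all $y\in\{\pm1\}^N$.
\end{clm}

\begin{proof}
The points $z^{(l)}:=(1-\frac a2)\mathbf 1+(\frac lk-\frac12)ay$, for $l=0,\dots,k$, lie in the box. Since $\sigma_i$ is homogeneous of degree $k$,
\[
\sum_{l=0}^k(-1)^{k-l}\binom kl\sigma_i(z^{(l)})=k!\,(a/k)^k\,\sigma_i(y).
\]
Take absolute values, average over $i$, and use $k!\ge(k/e)^k$.
\end{proof}

The third claim is the extrapolation. We prove it in Appendix \ref{apdx:lower}.

\begin{clm}
\label{clm:extrapolate}
Let $J\ge1$ be an integer, and take $n$ distributions on $k$-subsets of $[N]$ under which every load is at most $1/(200kJ)$. For $0\le s\le J$, draw $s$ sets from each distribution, all independently. These sets are pairwise disjoint with positive probability. Conditioned on this event, let $\pi_s(I)$ be the probability that they all avoid a given $k$-set $I$. Then
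\[
\Big|1-\sum_{s=1}^J(-1)^{s+1}\binom Js\pi_s(I)\Big|\le2^{1-J}.
\]
\end{clm}

\begin{lem}
\label{lem:hiding}
Suppose the ensemble is $\eta$-hiding, where $0<\eta<1$. Let $J=\lceil\log_4(1/\eta)\rceil$ and $L=800kJ$. Then $\beta\le4(4ek)^k\sqrt\eta$.
\end{lem}

\begin{proof}
Fix $z\in[1-\frac1{2k},1]^N$. Then $z^I\ge1/2$, so $w_i^z\le2w_i$. The loads under the $w_i^z$ are at most $4/L=1/(200kJ)$, so Claim \ref{clm:extrapolate} applies to them. We show that, for $1\le s\le J$,
\begin{equation}
\label{eq:crowded}
\frac1n\sum_i\big|\E_{I\sim w_i^z}[f_i(v_I)\,\pi_s(I)]\big|\le\eta .
\end{equation}

Draw independent sets $I'_{l,c}\sim w_l^z$ for $l\in[n]$ and $c\in[s]$. Let $E$ be the event that they are pairwise disjoint. Draw one more set $I\sim w_i^z$, and let $E'\subseteq E$ be the event that all $ns+1$ sets are pairwise disjoint. Exchanging $I$ with $I'_{i,1}$ preserves both the joint law and $E'$. Hence
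\[
\Pr[E]\cdot\E[f_i(v_I)\,\pi_s(I)]=\E[f_i(v_I)\mathbf 1_{E'}]=\E[f_i(v_{I'_{i,1}})\mathbf 1_{E'}].
\]
In the last expectation, condition on $E$, on $U:=\bigcup_lI'_{l,1}$, on the sets with $c\ge2$, and on $I$. This determines $\mathbf 1_{E'}$, and leaves $(I'_{l,1})_l$ with the law in Claim \ref{clm:posterior}. Let $d_i(U)$ be the mean of $f_i(v_{I'_{i,1}})$ under that law. The last expectation has modulus at most $\E[\,|d_i(U)|\,\mathbf 1_E]$. By Claim \ref{clm:posterior}, the average of this over $i$ is at most $\eta\Pr[E]$. This proves \eqref{eq:crowded}.

Combining \eqref{eq:normalize}, \eqref{eq:crowded}, and Claim \ref{clm:extrapolate},
\[
\frac1n\sum_i|\sigma_i(z)|\le2^J\eta+2^{1-J}\le4\sqrt\eta .
\]
The lemma follows from Claim \ref{clm:box} with $a=1/(2k)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\ell:=\ln(1/\eta)$, so that $\ln\ell\ge1$. Since $\Gamma\le1$, we may assume $k\ln\ell\le\ell/C$. For large $C$, this gives $k\le\ell$ and $(4ek)^k\le e^{\ell/4}$. Lemma \ref{lem:hiding} then gives $\beta\le4e^{-\ell/4}$ with $L=O(\ell^2)$. Lemma \ref{lem:signal} with $\Lambda=\ell/8$ yields
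\[
\Gamma\le4e^{-\ell/8}+\frac{32k\ln(eL)}\ell=O\!\left(\frac{k\ln\ell}\ell\right).\qedhere
\]
\end{proof}

\section{The Message Complexity of Sums and Aggregation}
\label{sec:apps}

\subsection{Pure DP Sums}

\begin{thm}
\label{thm:sum-lower}
Let $P$ be an $\eps$-private $k$-message protocol on $\{0,1\}^n$, where $0<\eps\le1/16$. For uniformly random $x$,
\[
\E\Big[\Big(P(x)-\sum_i x_i\Big)^2\Big]\ge\frac n4\left(1-2C\cdot\frac{k\ln\ln(1/\eps)}{\ln(1/\eps)}\right).
\]
Moreover, suppose that on every input the error of $P$ is at most $\sqrt n/20$ with probability at least $2/3$. Then $k=\Omega(\log(1/\eps)/\log\log(1/\eps))$.
\end{thm}

\begin{proof}
Let $b_i:=2x_i-1$ and $Y_i:=R_i(x_i)$. Privacy gives $|\E[b_i\mid M]|\le\tanh(\eps/2)$, so this ensemble is $\eps$-hiding. Put $b:=\sum_ib_i$ and $X:=\E[b\mid M]$. We claim that
\begin{equation}
\label{eq:variance}
\E X^2\le2\Gamma n .
\end{equation}

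Let $X_r$ be the conditional expectation of $X$ given the arrival order and the pairs $(b_i,Y_i)$ of the first $r$ users. Since $X$ depends only on the multiset of messages, $X_r$ is a function of $T_r$. This martingale runs from $X_0=0$ to $X_n=X$. Its increments $\Delta_r$ satisfy
\[
\sum_r\E\Delta_r^2=\E X^2,
\qquad
\sum_r\E[b_{i_r}\Delta_r]=\sum_r\E[b_{i_r}X]=\E[bX]=\E X^2 .
\]
Taking $G_r=e^{\ii X_r}$ and $H_r=e^{-\ii X_{r-1}}$ shows that $\sum_r\E[b_{i_r}\sin\Delta_r]\le\Gamma n$. Since $|t-\sin t|\le t^2/2$, we get $\E X^2\le\Gamma n+\frac12\E X^2$. This is \eqref{eq:variance}.

\smallskip
\noindent\underline{Mean squared error}: The best estimate of $b$ is $X$, whose mean squared error is $n-\E X^2$. Since $\sum_i x_i=(n+b)/2$, the first statement follows from \eqref{eq:variance} and Theorem \ref{thm:main}.

\smallskip
\noindent\underline{Constant success probability}: Let $\tau\in\{\pm1\}$ be the sign of $2P(x)-n$. If $|b|>\sqrt n/10$, then $\tau$ is the sign of $b$ with probability at least $2/3$. So for every $x$,
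\[
\E[\tau b\mid x]\ge\frac{|b|}3-\frac43\cdot\frac{\sqrt n}{10}.
\]
From $\E b^2=n$, $\E b^4\le3n^2$, and H\"older's inequality, $\E|b|\ge\sqrt{n/3}$. Hence $\E|X|\ge\E[\tau b]\ge\sqrt n/20$. By \eqref{eq:variance}, $\Gamma\ge1/800$, and Theorem \ref{thm:main} gives the bound on $k$.
\end{proof}

Public randomness does not help, provided that privacy holds for each value of the coins: the bound on $\E X^2$ then holds conditionally on them. The theorem also applies to sums of values in $[0,1]$, since bits are a special case.

The next theorem is proved in Appendix \ref{apdx:sums}.

\begin{thm}
\label{thm:sum-upper}
For every $\eps\in(0,1)$ and integer $g$ with $1/\eps^2\le g\le n$, there is an $\eps$-private $O(\log g)$-message protocol for binary sums whose mean squared error is $O(n/(g\eps^2))$ on every input.
\end{thm}

Take $g$ to be a large constant times $1/\eps^2$. By Chebyshev's inequality, $O(\log(1/\eps))$ messages then give error $\sqrt n/20$ with probability $2/3$. So Theorem \ref{thm:sum-lower} is tight up to its $\log\log(1/\eps)$ factor. Taking $g=n$ gives error $O(1/\eps)$ with $O(\log n)$ messages.

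For values in $[0,1]$, Cheu and Yan \cite[Section 4]{CY21} show that an $(\hat\eps,\hat q)$-relaxed aggregator with modulus $\mathrm{poly}(n,1/\eps,\log(1/q))$ gives a $(2\hat\eps+\eps)$-private protocol. Its error is $O(\frac1\eps\log\frac1q)$ except with probability $\hat q+3q$. Taking $\hat\eps=\eps$ and $\hat q=q$, Theorem \ref{thm:agg-upper} implements their protocol with $O(\log(n/\eps q))$ messages per user.

\subsection{Relaxed Aggregators}

\begin{thm}
\label{thm:agg-lower}
Fix $n\ge3$, $m\ge2$, $0<\eps\le1$, and $q\le1/10$. Any $k$-message $(\eps,q)$-relaxed aggregator satisfies the following.
\begin{enumerate}
\item $k=\Omega\big(\log(n/\eps)/\log\log(n/\eps)\big)$.
\item If it is $\lceil n^{1/4}\rceil$-robust, then $k=\Omega(\log n)$.
\item If it is fully robust, then $k=\Omega(\log(mn))$.
\end{enumerate}
\end{thm}

Letting $\eps\to0$ in the first part recovers, for these $n$ and $q$, the impossibility of perfect security from \cite{CY21}.

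\begin{proof}
Let the inputs be uniform in $\Z_m$ and put $Y_i:=R_i(x_i)$. Given $x_i$, draw $b_i\in\{\pm1\}$ independently with mean $c_i:=\cos(2\pi x_i/m)$.

\smallskip
\noindent\underline{Hiding}: Suppose the security condition holds for a set $B$ of $h\ge3$ users, and fix a possible transcript $M$ of theirs. Let $\rho$ be the distribution on their inputs that is proportional to $\Pr[\SIM(\sum_{i\in B}x_i)=M]$. Under $\rho$, the inputs are uniform and pairwise independent. The true posterior has a density $d\in[e^{-2\eps},e^{2\eps}]$ relative to $\rho$. So for suitable signs $\tau_i$,
\[
\sum_{i\in B}|\E[b_i\mid M]|=\E_\rho\Big[(d-1)\sum_{i\in B}\tau_ic_i\Big]\le(e^{2\eps}-1)\sqrt h\le7\eps\sqrt h .
\]
Thus the users in $B$ form a $(7\eps/\sqrt h)$-hiding ensemble.

\smallskip
\noindent\underline{Signal}: Consider all $n$ users. Let $\omega:=e^{2\pi\ii/m}$, and for $0\le r\le n$ define
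\[
G_r:=\E\Big[\omega^{\POST(M)-\sum_{l>r}x_{i_l}}\ \Big|\ T_r\Big].
\]
Conditioning also on the inputs of the first $r$ users does not change this expectation. Correctness therefore gives $\E|G_r-\omega^{\sum_{l\le r}x_{i_l}}|\le2q$. With $H_r:=\overline{G_{r-1}}$,
\[
\Gamma\ge\re\E[b_1\omega^{x_1}]-4q=\E c_1^2-4q\ge1/10 .
\]

\noindent\underline{Part 1}: Apply Theorem \ref{thm:main} with $\eta=7\eps/\sqrt n$. If $\eta>1/16$, then $n/\eps$ is bounded and there is nothing to prove.

\smallskip
\noindent\underline{Part 2}: Assume $n$ is large, and put $h=\lceil n^{1/4}\rceil$. So few users rarely compete for positions, so we can take $L=1$ and skip the extrapolation.

Fix a pool and $z\in[1/2,1]^N$. Then $w_i^z\le2^kw_i$, so the loads under the $w_i^z$ are at most $2^{k+1}$. For a set $B$ of $h$ users, let $\delta_B$ be the probability that independent draws $I_i\sim w_i^z$, $i\in B$, are not pairwise disjoint. By \eqref{eq:normalize} and Claim \ref{clm:posterior},
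\[
\frac1h\sum_{i\in B}|\sigma_i(z)|\le\frac7{\sqrt h}+\delta_B .
\]
For uniformly random $B$, the load bound gives $\E\delta_B\le\binom h2k2^{k+1}/(n-1)$. Hence $\frac1n\sum_i|\sigma_i(z)|=O(k2^kn^{-1/8})$, and Claim \ref{clm:box} gives $\beta=O(k(8e)^kn^{-1/8})$. Lemma \ref{lem:signal} with $\Lambda=\frac1{16}\ln n$ now yields
\[
\frac1{10}\le O\big(k(8e)^kn^{-1/16}\big)+\frac{64k}{\ln n}.
\]
This forces $k=\Omega(\log n)$.

\smallskip
\noindent\underline{Part 3}: It remains to show $k=\Omega(\log m)$. We use a two-user version of the counting argument in \cite{GMPV20}. Given $Y_1$, one recovers $x_1$ with probability at least $9/10$ by simulating the other users on input $0$ and running $\POST$. Given the shuffled messages of users $1$ and $2$, one can guess the positions of $Y_1$ with probability at least $4^{-k}$. But $x_1$ is independent of $x_1+x_2$, so security limits any guess of $x_1$ to success probability $e/m$. Hence $\frac9{10}4^{-k}\le e/m$.
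\end{proof}

\section{Conclusion and Open Questions}

Long messages do not remove the cost of pure privacy in the shuffle model. Estimating a sum to within $\sqrt n/20$ takes roughly $\log(1/\eps)$ messages per user, and fully robust relaxed aggregation takes $\Theta(\log(mn))$.

Three questions remain. First, can the $\log\log$ factors in Theorem \ref{thm:sum-lower} and the first part of Theorem \ref{thm:agg-lower} be removed? They arise in Step 3, where the users must be sparse in the pool. Second, our lower bounds count messages in the worst case; do they extend to the expected count used in \cite{GKM24}? Third, our bound for sums depends only on $\eps$. For a fixed value such as $\eps=1$, must the number of messages needed for constant error grow with $n$?

\appendix

\section{Deferred Proofs for Section \ref{sec:upper}}
\label{apdx:upper}

\begin{proof}[Proof of Claim \ref{clm:cross}]
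The number $\binom{2k}k\langle g,\chi\rangle$ is the coefficient of $t^k$ in $\prod_j(tg(v_j)+\chi(v_j))$. Its modulus is at most that of this polynomial at some $t$ with $|t|=1$. Fix that $t$, and let $Q$ be the geometric mean over $j$ of $|tg(v_j)+\chi(v_j)|/2$. Since $\binom{2k}k\ge4^k/(2\sqrt k)$, it suffices to show that
\[
Q\le e^{-1/100}\,W^{1/(2k)} .
\]
Below, averages are over $v_1,\dots,v_{2k}$. Let $\theta$ be the largest modulus of the average of a nontrivial character.

\smallskip
\noindent\underline{Case 1}: $\theta\le1/2$. If $g$ is a character other than $\chi$, the average of $|tg+\chi|^2$ is at most $2+2\theta\le3$. If $g\in\cF$, then $|g-1|\le1/8$, so that average is at most
\[
(9/8)^2+1+2\theta+1/4\le(15/8)^2 .
\]
In both cases $Q\le15/16$, which suffices because $W\ge1$.

\smallskip
\noindent\underline{Case 2}: $\theta>1/2$. The average of $|g|$ is at most $1+\theta/8$, so $\ln Q\le\theta/16$. Let $\chi'$ attain $\theta$. For some eighth root of unity $\omega$, the average of $\re(\omega\chi')$ is at least $\theta\cos(\pi/8)\ge0.92\,\theta$. Using $\ln(1+y)\ge y-y^2$ for $|y|\le1/8$,
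\[
\frac{\ln W}{2k}-\ln Q\ge\frac{0.92\,\theta}8-\frac1{64}-\frac\theta{16}>\frac1{100}.\qedhere
\]
\end{proof}

\section{Deferred Proofs for Section \ref{sec:lower}}
\label{apdx:lower}

For a finite graph $G$, let $c(G):=\sum_F(-1)^{|F|}$, where $F$ ranges over the edge sets of connected spanning subgraphs of $G$. We use Penrose's tree-graph inequality \cite{Pen67}: $|c(G)|$ is at most the number of spanning trees of $G$.

\begin{proof}[Proof of Claim \ref{clm:extrapolate}]
Call the elements of $[n]\times[J]$ \emph{agents}. Agent $(i,l)$ independently draws a set from the $i$-th distribution. By the load bound, the expected number of agents whose sets meet any fixed $k$-set is at most $\gamma:=1/200$.

For a set $B$ of agents, let $\kappa(B)$ be the expectation of $c(G)$, where $G$ is the intersection graph of their sets. Define $\kappa^I(B)$ in the same way, with one extra vertex whose set is $I$. In particular, $\kappa^I(\emptyset)=1$. For a set $A$ of agents and $t\in\mathbb C$, put
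\[
\Xi(A):=\sum_{\mathcal B}\prod_{B\in\mathcal B}t^{|B|}\kappa(B),
\qquad
\Xi^I(A):=\sum_{B\subseteq A}t^{|B|}\kappa^I(B)\,\Xi(A\setminus B).
\]
Here $\mathcal B$ ranges over families, possibly empty, of disjoint subsets of $A$ of size at least $2$.

The indicator that a graph has no edges is $\sum_F(-1)^{|F|}$ over all subsets $F$ of its edges. Group this sum by the connected components of $F$ and use independence. At $t=1$, this shows that $\Xi(A)$ is the probability that the sets of $A$ are pairwise disjoint. Likewise, $\Xi^I(A)$ is the probability that they are pairwise disjoint and avoid $I$. We study
\[
g_s(t):=\frac{\Xi^I([n]\times[s])}{\Xi([n]\times[s])},
\]
which satisfies $g_0=1$ and, once we know the denominator is nonzero, $g_s(1)=\pi_s(I)$.

\smallskip
\noindent\underline{Counting trees}: Fix a tree on $\{0,\dots,r\}$ and give vertex $0$ the set $I$. Assign distinct agents to the other vertices. Summed over all assignments, the probability that all adjacent sets intersect is at most $\gamma^r$; to see this, sum out one non-root leaf at a time. By Penrose's inequality and Cayley's formula,
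\[
\sum_{|B|=r}|\kappa^I(B)|\le\frac{(r+1)^{r-1}}{r!}\gamma^r\le(e\gamma)^r .
\]
Conditioning on the set drawn by an agent $a$ similarly gives $\sum_{B\ni a,\,|B|=r+1}|\kappa(B)|\le(e\gamma)^r$.

\smallskip
\noindent\underline{A zero-free disc}: Let $|t|\le4$. We show by induction on $|A|$ that $|\Xi(A)|\ge\frac12|\Xi(A\setminus\{a\})|$ for all $a\in A$. Splitting the families according to the part that contains $a$,
\[
\Xi(A)=\Xi(A\setminus\{a\})+\sum_{a\in B\subseteq A,\ |B|\ge2}t^{|B|}\kappa(B)\,\Xi(A\setminus B).
\]
By induction, $|\Xi(A\setminus B)|\le2^{|B|-1}|\Xi(A\setminus\{a\})|$. Since $8e\gamma\le1/9$, the last sum has modulus at most
\[
4\sum_{r\ge1}(8e\gamma)^r\,|\Xi(A\setminus\{a\})|\le\tfrac12|\Xi(A\setminus\{a\})| .
\]
This completes the induction. As $\Xi(\emptyset)=1$, no $\Xi(A)$ vanishes on the disc. In particular, disjointness has positive probability. Also, $g_s$ is analytic on the disc and
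\[
|g_s(t)|\le\sum_{r\ge0}(8e\gamma)^r\le9/8 .
\]
Write $g_s(t)=\sum_ra_r(s)t^r$. Cauchy's estimate gives $|a_r(s)|\le\frac984^{-r}$ for $0\le s\le J$.

\smallskip
\noindent\underline{Dependence on $s$}: In both the numerator and the denominator of $g_s$, the coefficient of $t^r$ is a sum over $r$-subsets of $[n]\times[s]$. The contribution of a subset depends only on the number $r_i$ of its agents that use each distribution $i$. There are $\prod_i\binom s{r_i}$ subsets with given counts. So these coefficients are polynomials in $s$ of degree at most $r$. The denominator has constant term $1$, so dividing the power series shows that $a_r(s)$ is also a polynomial of degree at most $r$.

The $J$-th finite difference in $s$ therefore kills every term with $r<J$:
\[
\Big|\sum_{s=0}^J(-1)^s\binom Jsg_s(1)\Big|\le2^J\cdot\frac98\sum_{r\ge J}4^{-r}=\frac32\cdot2^{-J}.\qedhere
\]
\end{proof}

\section{Deferred Proofs for Section \ref{sec:apps}}
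\label{apdx:sums}

\begin{proof}[Proof of Theorem \ref{thm:sum-upper}]
Split the users into fixed groups whose sizes lie in $[g,2g)$. In each group, one user adds to their input a discrete Laplace variable $Z$, where $\Pr[Z=t]\propto\lambda^{|t|}$ and $\lambda=e^{-\eps/2}$. The group then runs the $(\eps/4,g^{-4})$-relaxed aggregator of Theorem \ref{thm:agg-upper} with modulus $6g$, and labels its messages with the name of the group. This takes $O(\log g)$ messages per user.

\smallskip
\noindent\underline{Privacy}: Changing one bit moves the distribution of one group's noisy sum by at most $\eps/2$ in LLR distance. Passing to the simulator and back adds at most $\eps/2$.

\smallskip
\noindent\underline{Accuracy}: It suffices to estimate each group's sum $s$ with no bias and variance $O(1/\eps^2)$, since the at most $n/g$ groups are independent.

Let $\langle y\rangle$ be the representative of $y\in\Z_{6g}$ in $[-2g,4g)$. Put $c:=\lambda/(1-\lambda)^2=O(g)$ and
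\[
h(y):=\langle y\rangle-c\big(\langle y+1\rangle-2\langle y\rangle+\langle y-1\rangle\big).
\]
The characteristic function of $Z$ is $1/(1+c(2-2\cos\theta))$. So this correction exactly inverts convolution with $Z$, and $\E h(s+Z)=s$. If $|Z|<2g$, then $h(s+Z)=s+Z$. The opposite event has probability at most $2e^{-\eps g}\le2e^{-\sqrt g}$, and $|h|=O(g^2)$ everywhere. Hence $h(s+Z)$ has variance $O(1/\eps^2)$.

It remains to account for floods. Replacing $\omega$ by $-\omega$ negates every nontrivial Fourier coefficient of the corresponding $\phi\in\cF$. Since $k$ is odd, the sum of a flooding user's messages is therefore exactly uniform. So the sum $y$ of the group's messages is uniform with a known probability $q'\le g^{-4}$, and is $s+Z$ otherwise. Let $\bar h$ be the mean of $h$ over $\Z_{6g}$. The estimate $(h(y)-q'\bar h)/(1-q')$ is unbiased, and its variance is $O(1/\eps^2+q'g^4)=O(1/\eps^2)$.
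\end{proof}

\end{document}
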